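# A Game Characterization of Minimal Concept Identification in Extended Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

When positive data come from a language outside a given family, a learner can still look for a minimal concept containing that language. We determine exactly which countable families extend to a countable hypothesis space in which some learner, not necessarily computable, finds a minimal concept of *every* language in the limit. The criterion is a two-player game. Finite elasticity is the special case in which one fixed strategy wins. The same game characterizes reliable identification, in an extended space, of any prescribed class of targets.

For indexed families, computable winning strategies correspond to reliable machines that find co-r.e. hypotheses which no member of the original family improves. For arbitrary learners, an ordinal rank of the game gives the exact number of mind changes needed to find an unimprovable hypothesis for every target.

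We also revisit Jain's separation of minimal from reliable minimal identification. Every minimally identifiable indexed family has a reliably minimally identifiable indexed extension. However, for one family of regular languages, every such extension loses some of the original targets.

## 1 Introduction

In Gold's model of learning [Gol67], the elements of an unknown language are listed one after another, and a learner answers each of them with a conjecture. The learner succeeds if its conjectures settle on a correct one. The unknown language is promised to lie in a given family $\mathcal L$. For indexed families of uniformly recursive languages, Angluin [Ang80] characterized success by means of finite tell-tale sets.

Mukouchi [Muk94] removed the promise. His learner must converge to a *minimal concept* of the target, that is, an inclusion-minimal member of $\mathcal L$ containing the target, whenever there is one. Following Minicozzi [Min76], the learner is called *reliable* if it diverges on all other targets. Mukouchi obtained reliable learners from finite elasticity [Wri89, MSW91] together with a finiteness condition on minimal concepts. He asked whether reliability is a real restriction, and Jain [Jai98] proved that it is.

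Several related problems have been studied. Kobayashi and Yokomori [KY95] gave characterizations for learning the *least* concept containing an arbitrary target, a task tied to closure under intersection. Freydenberger and Reidenbach [FR13] characterized the indexed families of targets for which minimal pattern languages can be inferred. Kleinberg and Wei [KW25] treated targets that are infinite subsets of an unknown member of $\mathcal L$, where the hypothesis has to stay inside that member. Høgsgaard and Pabbaraju [HP26] studied minimal identification from independent samples. They obtained nearly exponential rates when a suitable tell-tale lies in the support of the distribution, and showed that Angluin's condition alone does not suffice.

We consider the problem faced by someone who has a family $\mathcal L$ of concepts, knows nothing about the target, and is free to add hypotheses. When can $\mathcal L$ be extended so that every language has a minimal concept, and one can be found in the limit?

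The answer is given by a game, played on a growing finite set $F$ of examples. In each round Challenger names a concept $K\in\mathcal L$ containing $F$ and an element $y\notin K$. Responder then adds one element of $K\cup\{y\}$ to $F$. Responder wins if Challenger eventually has no move. Finite elasticity says that Responder wins by always taking $y$. We prove the following, where learners need not be computable unless they are called machines.

1. The required extension exists iff Responder has a winning strategy. With a modified winning condition, the game characterizes reliable identification of any class of targets in an extension of $\mathcal L$ (Theorem 1). Theorem 2 gives effective versions.

2. Suppose we only require a hypothesis that contains the target and is not improved by a member of $\mathcal L$. Then an ordinal rank of the game is exactly the optimal mind change bound over all targets (Theorem 3).

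3. The game also governs learning from independent samples with a countable hypothesis space. If Responder wins, the error can be made to decrease exponentially for every distribution. Otherwise no rule has vanishing error for every distribution (Theorem 4).

4. Mukouchi's question has the opposite answer for extensions. An indexed family has an indexed extension that a machine minimally identifies iff it has one that a machine reliably minimally identifies (Theorem 5). The extension may deprive some targets of their minimal concepts, and this cannot be avoided (Theorem 6). The latter result strengthens Jain's theorem to arbitrary hypothesis spaces.

The game differs from both classical conditions. Outlines of polygons with at most $k$ sides have infinite elasticity, and Responder wins. For the rational unit intervals every set has a tell-tale, and Challenger wins.

Some of our techniques are borrowed. The passage from a strategy to a countable cover follows the usual analysis of Banach–Mazur games [Kec95]. The learner of Theorem 3 is modelled on Littlestone's optimal algorithm [Lit88] and its ordinal version [BHMHY21]. For targets inside $\mathcal L$, ordinal mind change complexity was characterized by Luo and Schulte [LS06], and the comparison of texts with random samples goes back to Angluin [Ang88].

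## 2 Preliminaries

We write $N$ for the natural numbers and $\langle\cdot,\cdot\rangle$ for a computable pairing function. A *language* is a nonempty subset of $N$, and $\mathrm{ALL}$ is the class of all languages. For sets $E$ and $B$, let $[E,B]=\{X\mid E\subseteq X\subseteq B\}$. This interval is empty if $E\not\subseteq B$.

A *family* is a sequence $\mathcal L=L_0,L_1,\ldots$ of languages. We write $K\in\mathcal L$ if $K$ occurs in the sequence. A family is *indexed* if "$x\in L_i$" is decidable in $x$ and $i$. A family $\mathcal H$ is an *extension* of $\mathcal L$ if every member of $\mathcal L$ occurs in $\mathcal H$. A *hypothesis space* is any sequence $H_0,H_1,\ldots$ of subsets of $N$. In particular, all families and hypothesis spaces are countable.

The set of elements of a sequence $\sigma$ is $\mathrm{content}(\sigma)$, and juxtaposition of sequences denotes concatenation. A *text* for $L$ is an infinite sequence with content $L$. A *learner* $\mathbf M$ is any map from finite sequences to $N$, and a *machine* is a computable learner. $\mathbf M$ *converges to* $i$ on a text if it outputs $i$ on all but finitely many initial segments. If there is no such $i$, it *diverges*.

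**Definition 1** A set $H$ is an *$\mathcal L$-minimal cover* of a language $L$ iff $L\subseteq H$ and no $K\in\mathcal L$ satisfies $L\subseteq K\subsetneq H$. If moreover $H\in\mathcal L$, then $H$ is a *minimal concept of $L$ within $\mathcal L$* [Muk94]. The class of languages having a minimal concept within $\mathcal L$ is denoted by $\mathrm{Dom}(\mathcal L)$.

**Definition 2** [Muk94] $\mathbf M$ *minimally identifies* $\mathcal L$ iff, on every text for every $L\in\mathrm{Dom}(\mathcal L)$, it converges to an index of a minimal concept of $L$ within $\mathcal L$. It does so *reliably* iff it also diverges on all other texts.

We separate the three roles that $\mathcal L$ plays in this definition: it determines the targets, the hypotheses, and the standard of minimality.

**Definition 3** Let $\mathcal C\subseteq\mathrm{ALL}$. A learner $\mathbf M$ *reliably approximates $\mathcal C$ with respect to $\mathcal L$*, using the hypothesis space $\mathcal H$, iff

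(1) $\mathbf M$ converges on every text for every language in $\mathcal C$, and

(2) whenever $\mathbf M$ converges to $i$ on a text for any language $L$, the set $H_i$ is an $\mathcal L$-minimal cover of $L$.

For a family $\mathcal H$, we say that $\mathbf M$ *reliably minimally identifies $\mathcal C$ within $\mathcal H$* iff it reliably approximates $\mathcal C$ with respect to $\mathcal H$ using $\mathcal H$.

Reliable minimal identification of $\mathcal H$ in the sense of Definition 2 is the case $\mathcal C=\mathrm{Dom}(\mathcal H)$. The case $\mathcal C=\mathrm{ALL}$ says that $\mathbf M$ finds a minimal concept of every language.

A nonempty finite sequence $\sigma$ *stabilizes* $\mathbf M$ on $L$ iff $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all finite $\tau$ with content in $L$. In that case $\mathbf M$ converges to $\mathbf M(\sigma)$ on some text for each $X\in[\mathrm{content}(\sigma),L]$.

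**Proposition 1** [BB75, Ful90] *If $\mathbf M$ converges on all texts for $L$, then some sequence stabilizes $\mathbf M$ on $L$.*

Indeed, otherwise one could alternately force a mind change and append the next element of a fixed text for $L$.

The next definition applies Angluin's tell-tales to sets that need not belong to $\mathcal L$.

**Definition 4** An interval $[E,B]$ with $E$ finite is a *tell-tale interval* for $\mathcal L$ iff no $K\in\mathcal L$ satisfies $E\subseteq K\subsetneq B$.

A *tell-tale system* for $\mathcal L$ consists of finite sets $E_n$, sets $B_n$ ($n\in N$), and a set $V\subseteq N$, such that $[E_n,B_n]$ is a tell-tale interval for each $n\in V$. We put $I_n=[E_n,B_n]$ for $n\in V$, and $I_n=\emptyset$ otherwise. The system *covers* the languages in $\bigcup_n I_n$. It is *effective* iff a complete list of $E_n$ is computable from $n$, the $B_n$ are uniformly recursive, and $V$ is co-r.e.

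**Proposition 2** *(1) Let $[E,B]$ be a tell-tale interval for $\mathcal L$. Then $B$ is an $\mathcal L$-minimal cover of every language in $[E,B]$. If $E\subseteq K\in\mathcal L$ and $y\notin K$, then $K\cup\{y\}\not\subseteq B$.*

*(2) In a tell-tale system, let $I_n$ be the first interval containing $L$. Then there is a finite $F\subseteq L$ such that $I_n$ is the first interval containing $X$, for every $X\in[F,L]$.*

Proof. Part (1) is immediate. For (2), let $F$ consist of $E_n$ and one element of $L\setminus B_m$ for each $m<n$ for which this difference is nonempty. ■

**Definition 5** The game $\Gamma(\mathcal L,\mathcal C)$ is played in rounds. A position is a finite set $F$, initially empty.

In each round Challenger chooses a finite set $G$, a member $K$ of $\mathcal L$ (named by an index), and a number $y$, subject to
$$F\subseteq G\subseteq K,\qquad y\notin K.$$
Responder answers with some $x\in K\cup\{y\}$. The new position is $G\cup\{x\}$.

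Challenger wins iff the play is infinite and the union of its positions belongs to $\mathcal C$. Otherwise Responder wins. Strategies may depend on the whole history.

Thus Challenger may also add examples of his own. The proof of Theorem 3 shows that for $\mathcal C=\mathrm{ALL}$ he gains nothing by doing so.

## 3 Main Result

No definability assumption on the class of targets is needed in the following theorem.

**Theorem 1** *Let $\mathcal L$ be a family and $\mathcal C$ a class of languages. The following are equivalent.*

*(1) Responder has a winning strategy in $\Gamma(\mathcal L,\mathcal C)$.*

*(2) Some tell-tale system for $\mathcal L$ covers $\mathcal C$.*

*(3) Some learner reliably approximates $\mathcal C$ with respect to $\mathcal L$, using some hypothesis space.*

*(4) Some learner reliably minimally identifies $\mathcal C$ within some extension of $\mathcal L$.*

We first prove two lemmas, in a form that also serves the effective results.

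**Lemma 1** *Suppose $\mathbf M$ reliably approximates $\mathcal C$ with respect to $\mathcal L$ using $\mathcal H$. Then some tell-tale system for $\mathcal L$ covers $\mathcal C$ and has every $B_n$ in $\mathcal H$. If $\mathbf M$ is a machine, then $V$ is co-r.e., and $E_n$ and an $\mathcal H$-index of $B_n$ are computable from $n$.*

Proof. List the nonempty finite sequences effectively as $\sigma_0,\sigma_1,\ldots$. Put $E_n=\mathrm{content}(\sigma_n)$ and $B_n=H_{\mathbf M(\sigma_n)}$. Let $n\in V$ iff $\sigma_n$ stabilizes $\mathbf M$ on $E_n$. For a machine this condition is co-r.e.

If $n\in V$, then $\mathbf M$ converges to $\mathbf M(\sigma_n)$ on a text for $E_n$. By reliability, $B_n$ is an $\mathcal L$-minimal cover of $E_n$. So $[E_n,B_n]$ is a tell-tale interval.

If $L\in\mathcal C$, then some $\sigma_n$ stabilizes $\mathbf M$ on $L$. Then $n\in V$, and $\mathbf M$ converges to $\mathbf M(\sigma_n)$ on a text for $L$. Hence $E_n\subseteq L\subseteq B_n$. ■

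To obtain (4), one cannot simply add the sets $B_n$ to $\mathcal L$, since they may destroy each other's tell-tales. We instead delete finitely many elements from them, in such a way that each interval receives only finitely many new concepts.

**Lemma 2** *Given a tell-tale system for $\mathcal L$, there are an extension $\mathcal H$ of $\mathcal L$ and a learner $\mathbf M$ with the following properties.*

*(1) Each member of $\mathcal H$ belongs to $\mathcal L$ or has the form $B_n\setminus S$ with $S$ finite.*

*(2) $\mathbf M$ reliably minimally identifies the class of covered languages within $\mathcal H$.*

*(3) If for every $H\in\mathcal H$ there is an $n$ with $H=B_n\in I_n$, then every language in $\mathrm{Dom}(\mathcal H)$ is covered.*

*If $\mathcal L$ is indexed and the system is effective, then $\mathcal H$ is indexed and $\mathbf M$ is a machine.*

Proof. Let $U_n=E_0\cup\cdots\cup E_n$. Call a pair $(n,S)$ *admissible* iff
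$$S\subseteq U_n,\qquad B_n\setminus S\ne\emptyset,\qquad\text{and}\qquad B_n\setminus S\notin I_m\ \text{ for all } m<n.$$
An admissible pair $(n,S)$ *denotes* $B_n\setminus S$, and a number $i$ denotes $L_i$. List all numbers and all admissible pairs without repetition as $c_0,c_1,\ldots$. Let $A_a$ be the language denoted by $c_a$, and define $H_{\langle a,b\rangle}=A_a$ for all $a,b$. This is an extension of $\mathcal L$ satisfying (1).

A set $X$ lies outside $I_m$ iff $m\notin V$, or $E_m\not\subseteq X$, or $X\setminus B_m\neq\emptyset$. In the effective case admissibility is therefore r.e. The list can then be chosen computable, and $\mathcal H$ is indexed.

**Claim 1** *Let $L\subseteq B_n$ be a language lying in no $I_m$ with $m<n$. Then $(n,U_n\setminus L)$ is admissible and denotes a superset of $L$.*

Proof. The set $X=B_n\setminus(U_n\setminus L)$ contains $L$, so it is nonempty. Suppose $X\in I_m$ with $m<n$. Then $m\in V$ and
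$$E_m\subseteq X\cap U_n\subseteq L\subseteq X\subseteq B_m.$$
Thus $L\in I_m$, a contradiction. □

**Claim 2** *Each member of $\mathcal H$ in $I_n$ is denoted by an admissible pair $(m,S)$ with $m\le n$.*

Proof. An admissible pair with first component greater than $n$ denotes a set outside $I_n$. It remains to consider $K\in\mathcal L$ with $K\in I_n$. Let $m\le n$ be least with $K\in I_m$. As $I_m$ is a tell-tale interval, $K=B_m$. So $(m,\emptyset)$ is admissible and denotes $K$. □

In the effective case, let $V_s$ be the set of numbers not enumerated into $N\setminus V$ within $s$ steps. Otherwise let $V_s=V$. For a sequence $\sigma$ of length $s$ and content $D$, define $\mathbf M(\sigma)$ as follows.

1. Let $n<s$ be least with $n\in V_s$ and $E_n\subseteq D\subseteq B_n$. If there is none, let $n=s$.
2. Call $a<s$ a *candidate* iff $c_a$ is a pair $(m,S)$ with $m\le n$, $D\subseteq A_a$, and $A_a\cap\{0,\ldots,s\}\subseteq B_n$.
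3. Let $a$ be the least candidate for which $A_a\cap\{0,\ldots,s\}$ is inclusion-minimal among the corresponding sets of all candidates. If there is no candidate, let $a=0$.
4. Output $\langle a,n\rangle$.

In the effective case this is an algorithm.

**Claim 3** *On a text for a covered language, $\mathbf M$ converges to an index of a minimal concept of it within $\mathcal H$. On every other text it diverges.*

Proof. Fix a text for $L$. For each fixed $n$, the test in step 1 eventually has the same truth value as "$L\in I_n$". If $L$ is not covered, the second component of the output therefore tends to infinity.

Otherwise step 1 settles on the least $n$ with $L\in I_n$. There are only finitely many admissible pairs $(m,S)$ with $m\le n$. Hence the candidates are eventually exactly the positions in the list of those pairs that denote a set in $[L,B_n]$. Eventually, too, the inclusions tested in step 3 agree with the true inclusions.

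By Claim 1 there is a final candidate. By Claim 2 the final candidates denote all members of $\mathcal H$ in $[L,B_n]$. So $\mathbf M$ converges to an index of a minimal such member, and this is a minimal concept of $L$ within $\mathcal H$. □

This proves (2). For (3), suppose that $L$ is not covered and $L\subseteq H\in\mathcal H$. Choose $n$ with $H=B_n\in I_n$. Then $E_n\subseteq B_n$ and $E_n\not\subseteq L$. By Claim 1, $B_n\setminus(U_n\setminus L)$ is a member of $\mathcal H$ that contains $L$. It is a proper subset of $H$, because it omits $E_n\setminus L$. Thus $L$ has no minimal concept within $\mathcal H$. ■

**Proof of Theorem 1.** A minimal concept within an extension of $\mathcal L$ is an $\mathcal L$-minimal cover, so (4) implies (3). Lemma 1 shows that (3) implies (2), and Lemma 2 shows that (2) implies (4).

**Claim 4** *(2) implies (1).*

Proof. Responder answers a move $(G,K,y)$ as follows. If $G$ lies in no interval of the system, she answers $y$. Otherwise let $I_n$ be the first interval containing $G$. She answers with an element of $(K\cup\{y\})\setminus B_n$, which exists by Proposition 2(1).

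Suppose an infinite play has union $L\in\mathcal C$, and let $I_n$ be the first interval containing $L$. The sets $G$ increase to $L$. By Proposition 2(2), in all late rounds $I_n$ is the first interval containing $G$. The answer in such a round belongs to $L\setminus B_n$, which is empty. This is a contradiction. □

**Claim 5** *(1) implies (2).*

Proof. Fix a winning strategy. Let $p$ be a finite, possibly empty, sequence of rounds played according to it, and let $F_p$ be the resulting position. For finite $G\supseteq F_p$ put
$$B_{p,G}=N\setminus\{x\mid x\text{ is the strategy's answer, after }p\text{, to some legal move }(G,K,y)\}.$$

Each $[G,B_{p,G}]$ is a tell-tale interval. Indeed, suppose $G\subseteq K\subsetneq B_{p,G}$ with $K\in\mathcal L$, and choose $y\in B_{p,G}\setminus K$. Then $(G,K,y)$ is legal, and its answer lies in $K\cup\{y\}\subseteq B_{p,G}$. This contradicts the definition of $B_{p,G}$.

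There are countably many pairs $(p,G)$, so these intervals form a tell-tale system with $V=N$. Suppose it does not cover some $L\in\mathcal C$. We build a play with all positions inside $L$. Given its first $r$ rounds $p$, let
$$G=F_p\cup(L\cap\{0,\ldots,r\}).$$
Since $G\subseteq L$ and $L$ is not covered, $L\not\subseteq B_{p,G}$. Hence some legal move $(G,K,y)$ is answered by an element of $L$. Challenger makes this move. The resulting play is infinite and has union $L$, so the strategy loses, a contradiction. □

The four conditions are therefore equivalent. ■

We turn to machines.

**Theorem 2** *Let $\mathcal L$ be an indexed family and $\mathcal C$ a class of languages.*

*(1) Responder has a computable winning strategy in $\Gamma(\mathcal L,\mathcal C)$ iff some machine reliably approximates $\mathcal C$ with respect to $\mathcal L$ using a uniformly co-r.e. hypothesis space.*

*(2) Some machine does so using a uniformly recursive hypothesis space iff some machine reliably minimally identifies $\mathcal C$ within an indexed extension of $\mathcal L$.*

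Proof. (1) Suppose the strategy in Claim 5 is computable. Legality of moves is decidable, so the pairs $(p,G)$ can be listed effectively. This gives a system with $V=N$, computable $E_n$, and uniformly co-r.e. $B_n$.

Use $B_0,B_1,\ldots$ as the hypothesis space. On a sequence of length $s$ and content $D$, output the least $n<s$ such that $E_n\subseteq D$ and no element of $D$ is enumerated into $N\setminus B_n$ within $s$ steps. Output $s$ if there is no such $n$. On a text for $L$, this machine converges to the least $n$ with $L\in I_n$ if there is one, and diverges otherwise. By Proposition 2(1), it reliably approximates $\mathcal C$.

Conversely, given a machine, take the system of Lemma 1. Here $V$ is co-r.e. and the $B_n$ are uniformly co-r.e. In round $r$, Responder treats a move $(G,K,y)$ by going through $n=0,\ldots,r$ in order.

- She skips $n$ at once if $E_n\not\subseteq G$, or if $r$ steps of the relevant enumerations show that $n\notin V$ or $G\not\subseteq B_n$.
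- Otherwise she searches simultaneously for evidence that $n\notin V$ and for an $x\in(K\cup\{y\})\setminus B_n$. By Proposition 2(1), one search succeeds. In the first case she skips $n$. In the second she answers $x$.

If every $n\le r$ is skipped, she answers $y$.

Suppose an infinite play has union $L\in\mathcal C$, and let $n$ be least with $L\in I_n$. In all late rounds, every $m<n$ is skipped at once and $n$ is not skipped. The answer then lies in $L\setminus B_n$, which is impossible.

(2) From left to right, Lemma 1 yields an effective system, and Lemma 2 applies. The converse is immediate. ■

## 4 Arbitrary Targets

For $\mathcal C=\mathrm{ALL}$, Responder wins exactly the finite plays. The game can then be measured by ordinals.

**Definition 6** For finite $F\subseteq N$ and ordinals $\alpha$, define "$\rho(F)\le\alpha$" by recursion on $\alpha$ to mean
$$(\forall K\in\mathcal L\text{ with }F\subseteq K)(\forall y\notin K)(\exists x\in K\cup\{y\})(\exists\beta<\alpha)\,[\rho(F\cup\{x\})\le\beta].$$
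The *rank* $\rho(F)$ is the least such $\alpha$, and is $\infty$ if there is none.

Induction on $\alpha$ shows that $F\subseteq G$ implies $\rho(G)\le\rho(F)$.

Following [FS93], but with no constructivity requirement, we say that $\mathbf M$ has *mind change bound* $\alpha$ iff there is a map $c$ from nonempty finite sequences to ordinals $\le\alpha$ such that $c(\sigma x)\le c(\sigma)$, with strict inequality whenever $\mathbf M(\sigma x)\ne\mathbf M(\sigma)$. Note that our learners make a conjecture after every example, including the first.

**Theorem 3** *Let $\mathcal L$ be a family.*

*(1) Some learner finds a minimal concept of every language within some extension of $\mathcal L$ iff $\rho(\emptyset)<\infty$.*

*(2) In that case, the least mind change bound of a learner that reliably approximates $\mathrm{ALL}$ with respect to $\mathcal L$, over all hypothesis spaces, is $\sup_{x\in N}\rho(\{x\})$.*

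Proof. If $\rho(F)=\infty$, then some legal move $(F,K,y)$ has $\rho(F\cup\{x\})=\infty$ for every answer $x$. For otherwise a supremum over all these moves would give an ordinal bound on $\rho(F)$. Hence, if $\rho(\emptyset)=\infty$, Challenger can play forever while always choosing $G=F$. By Theorem 1 there is then no extension as in (1).

Assume now that $\rho(\emptyset)<\infty$, so that all ranks are ordinals.

**Claim 6** *Some learner reliably approximates $\mathrm{ALL}$ with respect to $\mathcal L$ and has mind change bound $\sup_x\rho(\{x\})$.*

Proof. For finite $F$ let
$$H_F=\{x\mid\rho(F\cup\{x\})=\rho(F)\}.$$
Then $[F,H_F]$ is a tell-tale interval. Indeed, if $F\subseteq K\subsetneq H_F$ with $K\in\mathcal L$, choose $y\in H_F\setminus K$. No element of $K\cup\{y\}$ lowers the rank of $F$, contrary to Definition 6.

The learner stores a finite set $F$ and conjectures a fixed index of $H_F$. Initially $F$ consists of the first example. After each later example, it checks whether some example seen so far lies outside $H_F$. If so, it adds the least such example to $F$.

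Each change lowers $\rho(F)$, so $\rho(F)$ serves as the counter $c$. On a text for $L$, the final $F$ satisfies $F\subseteq L\subseteq H_F$. Thus $H_F$ is an $\mathcal L$-minimal cover of $L$. □

**Claim 7** *If $\mathbf M$ reliably approximates $\mathrm{ALL}$ with respect to $\mathcal L$ and has counter $c$, then $\rho(\mathrm{content}(\sigma))\le c(\sigma)$ for all nonempty $\sigma$.*

Proof. We use induction on $c(\sigma)$. Let $F=\mathrm{content}(\sigma)$ and $w\in F$. On the text $\sigma www\cdots$, the learner converges to some $i$, and $H_i$ is an $\mathcal L$-minimal cover of $F$. Let $\sigma'$ be an initial segment of this text that extends $\sigma$ and has $\mathbf M(\sigma')=i$.

Let $F\subseteq K\in\mathcal L$ and $y\notin K$. By Proposition 2(1) there is an $x\in(K\cup\{y\})\setminus H_i$. On the text $\sigma'xxx\cdots$ the final hypothesis contains $x$, so $\mathbf M$ changes its mind. Hence some extension $\sigma''$ of $\sigma'$ has content $F\cup\{x\}$ and $c(\sigma'')<c(\sigma)$. By induction,
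$$\rho(F\cup\{x\})\le c(\sigma'')<c(\sigma).$$
As $K$ and $y$ were arbitrary, $\rho(F)\le c(\sigma)$. □

Claim 6 and Theorem 1 complete the proof of (1). Claim 6 and Claim 7, applied to sequences of length one, give (2). ■

Part (2) concerns $\mathcal L$-minimal covers. We do not claim that the learner of Lemma 2 attains the same bound.

**Example 1** A family has *infinite elasticity* [Wri89, MSW91] iff there are numbers $x_0,x_1,\ldots$ and members $K_1,K_2,\ldots$ with $\{x_0,\ldots,x_{n-1}\}\subseteq K_n$ and $x_n\notin K_n$ for all $n\geq1$. Such sequences exist exactly when Challenger can play forever against the strategy "always answer $y$". So finite elasticity means that this one strategy wins $\Gamma(\mathcal L,\mathrm{ALL})$.

**Example 2** Identify $N$ with $\mathbb Q^2$ and fix $k\ge3$. Let $\mathcal L$ consist of the sets of rational boundary points of simple polygons with rational vertices and at most $k$ sides. The points $x_n=(n,0)$ and the triangles with vertices $(-1,0)$, $(n-1,0)$, $(-1,1)$ show that the elasticity is infinite. Nevertheless $\rho(\emptyset)$ is a natural number.

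To see this, let $W(F)$ be the space of real polynomials in two variables of degree at most $k$ that vanish on $F$. Its dimension is at most $d=\binom{k+2}2$. Let $Z(F)$ be the set of its common rational zeros. Responder answers a move $(F,K,y)$ as follows.

- If $K\not\subseteq Z(F)$, she takes a point of $K\setminus Z(F)$. This lowers the dimension of $W(F)$.
- If $K\subseteq Z(F)$, she takes $y$. Then $K$ can never be played again.

In the second case, the product of the linear equations of the sides of $K$ belongs to $W(F)$. So $Z(F)$ lies in a union of at most $k$ lines. A member of $\mathcal L$ inside this union has each side on one of the lines, and hence each corner at an intersection of two of them. There are at most $k^{2k}$ such members.

Thus at most $k^{2k}+1$ rounds begin with any one value of $W(F)$, and a play passes through at most $d+1$ values. A bound $r$ on the number of remaining rounds gives rank at most $r$, by induction on $r$. Hence $\rho(\emptyset)\le(d+1)(k^{2k}+1)$.

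**Example 3** Identify $N$ with $\mathbb Q$, and let $\mathcal L$ consist of the sets $K_q=\{x\in\mathbb Q\mid q\le x\le q+1\}$ for $q\in\mathbb Q$. Every language $B$ has a tell-tale with respect to $\mathcal L$. If $B$ has two points at distance greater than $1$, these two points will do. Otherwise no member of $\mathcal L$ is a proper subset of $B$.

Yet $\rho(\emptyset)=\infty$. After an arbitrary first move with $G=\emptyset$, the position is a single point. From a nonempty position $F$ of diameter less than $1$, Challenger chooses a rational $q$ with $q<\min F$ and $\max F<q+1$, and a rational $y$ with $q+1<y<\min F+1$. Every answer to $(F,K_q,y)$ leaves the diameter less than $1$, so he can play forever.

The same boundary holds for random data. A *rule* assigns to each finite sequence a probability distribution on the indices of a hypothesis space. It receives $n$ independent examples from a distribution $P$ on $N$, and its target is the support of $P$.

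**Theorem 4** *Let $\mathcal L$ be a family.*

*(1) Suppose $\rho(\emptyset)<\infty$. Then there are an extension $\mathcal H$ and a deterministic rule with the following property. For every $P$ there are $a,b>0$ such that the rule outputs a minimal concept of the support within $\mathcal H$ with probability at least $1-ae^{-bn}$.*

*(2) Suppose $\rho(\emptyset)=\infty$, and fix any hypothesis space and any rule. Let $e_n(P)$ be the probability that the output is not an $\mathcal L$-minimal cover of the support. Then $\limsup_n e_n(P)\ge1/2$ for some $P$.*

Proof. (1) Take $\mathcal H$ from Theorem 3(1), and apply Lemma 1 with $\mathcal H$ in place of $\mathcal L$. We obtain a tell-tale system for $\mathcal H$ that covers $\mathrm{ALL}$ and has every $B_m$ in $\mathcal H$. The rule outputs $B_m$, where $I_m$ is the first interval containing the set of examples.

Let $L$ be the support of $P$, and take $F\subseteq L$ from Proposition 2(2). The rule is correct whenever all of $F$ has been drawn. Its error probability is therefore at most $\sum_{x\in F}(1-P(x))^n$.

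(2) Suppose $\limsup_n e_n(P)<1/2$ for all $P$. Fix a language $L$. Let $\Delta$ be the space of distributions with support contained in $L$, which is complete under the $\ell_1$ metric. The distributions with support exactly $L$ form a dense $G_\delta$ subset. Those with finite support are also dense.

Let $f_n(P)$ be the probability that the output hypothesis contains $L$. This is continuous in $P$, so the sets
$$\Delta_m=\{P\in\Delta\mid f_n(P)\ge1/2\text{ for all }n\ge m\}$$
are closed. Their union contains every distribution with support $L$. By the Baire category theorem, some $\Delta_m$ has nonempty interior. It therefore contains a distribution $Q$ with finite support $F\subseteq L$.

Choose $n\ge m$ with $e_n(Q)<1/2$. Under $Q$, the output contains $L$ with probability at least $1/2$, and it is an $\mathcal L$-minimal cover of $F$ with probability greater than $1/2$. Hence some $H_i$ has both properties, and $L$ lies in the tell-tale interval $[F,H_i]$.

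There are only countably many intervals of this form, and $L$ was arbitrary. Theorems 1 and 3 now give $\rho(\emptyset)<\infty$, a contradiction. ■

## 5 The Cost of Reliability

In the family constructed in [Jai98], every member contains an element of the form $\langle i,1,x\rangle$, and each such element belongs to only finitely many members. Responder can take such an element in the first round and answer $y$ from then on. By Theorem 1, that family has an extension in which a learner finds a minimal concept of every language. This raises the question whether reliability can always be restored by adding hypotheses. It can, and even effectively.

**Theorem 5** *For an indexed family $\mathcal L$ the following are equivalent.*

*(1) Some machine minimally identifies some indexed extension of $\mathcal L$.*

*(2) Some machine reliably minimally identifies some indexed extension of $\mathcal L$.*

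*(3) Effectively in $j$ and a finite set $S$, one can enumerate a finite $E\subseteq L_j\setminus S$ such that $[E,L_j\setminus S]$ is a tell-tale interval for $\mathcal L$.*

*The extension in (2) can be chosen to consist of sets $L_j\setminus S$ with $S$ finite.*

Proof. Clearly (2) implies (1).

Assume (1), with machine $\mathbf M$ and extension $\mathcal H$, and let $B=L_j\setminus S$. Go through the nonempty finite sequences $\sigma$ with content in $B$. For each one, enumerate its content into $E$, and search for a $\tau$ with content in $B$ and $\mathbf M(\sigma\tau)\ne\mathbf M(\sigma)$. Pass to the next $\sigma$ only when such a $\tau$ is found.

If $B$ is empty, then $E$ is empty and is as required. Otherwise $B\in\mathrm{Dom}(\mathcal H)$, because $L_j\in\mathcal H$ and $[B,L_j]$ is finite. By Proposition 1, the procedure remains forever at some $\sigma$ that stabilizes $\mathbf M$ on $B$. So $E$ is finite, and $B\subseteq H_{\mathbf M(\sigma)}$.

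Suppose $E\subseteq K\subsetneq B$ with $K\in\mathcal L$. Then $\mathbf M$ converges to $\mathbf M(\sigma)$ on a text for $K$. The only minimal concept of $K$ within $\mathcal H$ is $K$ itself. Hence $B\subseteq H_{\mathbf M(\sigma)}=K$, a contradiction. This proves (3).

Assume (3). Let $n$ range over codes of triples $(j,S,t)$. Put $B_n=L_j\setminus S$, and let $E_n$ be the part of the corresponding set $E$ enumerated within $t$ steps. Let $n\in V$ iff no new element is enumerated later. This is an effective tell-tale system.

Apply Lemma 2. By its part (1), every member of the resulting extension has the form $L_j\setminus S$. Choosing $t$ large shows that the assumption of its part (3) holds. Parts (2) and (3) of the lemma then say that the machine reliably minimally identifies the extension. ■

Adding hypotheses changes which languages have minimal concepts, so the reliable machine of Theorem 5 may diverge on some targets in $\mathrm{Dom}(\mathcal L)$. By Theorem 1, some reliable learner converges on all of $\mathrm{Dom}(\mathcal L)$ exactly when Responder wins $\Gamma(\mathcal L,\mathrm{Dom}(\mathcal L))$. We finish by showing that minimal identifiability does not guarantee this.

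**Theorem 6** *There is an indexed family $\mathcal L$ of regular languages with the following properties.*

*(1) Some machine minimally identifies $\mathcal L$.*

*(2) Whatever the hypothesis space, no learner reliably approximates $\mathrm{Dom}(\mathcal L)$ with respect to $\mathcal L$, and no machine does so even for the recursive languages in $\mathrm{Dom}(\mathcal L)$.*

Proof. Identify $N$ with $\{0,1\}^*$, ordered by the prefix relation. Let $\mathrm{Pref}(s)$ be the set of prefixes of $s$, including $s$. A *branch* is the set of finite prefixes of an infinite binary sequence.

The family $\mathcal L$ consists of $\{0,1\}^*$ and the *combs*
$$K(s,t,k)=\mathrm{Pref}(s)\cup\{s0^n1\mid n=t\text{ or }n\ge k\},\qquad s\in\{0,1\}^*,\quad t<k.$$
The words $s0^n1$ in a comb are its *teeth*. Two distinct words of a comb are incomparable iff both are teeth.

**Claim 8** *A finite chain has no minimal concept within $\mathcal L$. An infinite chain has the unique minimal concept $\{0,1\}^*$.*

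Proof. A chain inside a comb has at most one tooth, and so is finite. This gives the second statement.

A finite chain $L$ with longest word $s$ lies in $K(s,0,1)$, so $\{0,1\}^*$ is not minimal for it. Now let $K(s,t,k)$ be any comb containing $L$. If $L$ has a tooth, write it as $s0^{t'}1$; otherwise put $t'=t$. With $k'=\max(k,t')+2$ we have
$$L\subseteq K(s,t',k')\subsetneq K(s,t,k).$$
So no comb is minimal for $L$. □

**Claim 9** *Some machine minimally identifies $\mathcal L$.*

Proof. The machine conjectures $\{0,1\}^*$ as long as the data form a chain. By Claim 8 this suffices when the target is a chain.

Otherwise a first pair of incomparable words $u,v$ appears. If both lie in $K(s,t,k)$, then one of them is a tooth $s0^n1$ with $n\ge k$. Hence $|s|+k<\max(|u|,|v|)$. The machine can thus compute a finite list, including $\{0,1\}^*$, of all members of $\mathcal L$ that contain $u$ and $v$.

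After $r$ examples it considers the listed members that contain all the data. It outputs the first of them that is minimal when they are compared on words of length at most $r$. As the list is finite, the outputs converge to a minimal concept of the target. □

**Claim 10** *No learner reliably approximates all branches with respect to $\mathcal L$, and no machine does so for all recursive branches.*

Proof. Suppose $\mathbf M$ does. Call a finite sequence a *path* iff its content is $\mathrm{Pref}(s)$ for some $s$.

Assume first that each path extends to a path on which $\mathbf M$ has a different output. Alternately pass to such an extension and append the word $s0$, where $s$ is the longest word so far. This produces a text for a branch on which $\mathbf M$ diverges. If $\mathbf M$ is a machine, the construction is effective and the branch is recursive. In either case we have a contradiction.

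So there is a path $\sigma$, with content $\mathrm{Pref}(s)$, such that $\mathbf M$ has the same output $i$ on all paths extending $\sigma$. Let $w$ extend $s$. Continue $\sigma$ by the remaining prefixes of $w000\cdots$ in order of length. On this text $\mathbf M$ converges to $i$, so $H_i$ contains $\mathrm{Pref}(w)$. Thus $H_i$ contains every word comparable with $s$, and
$$\mathrm{Pref}(s)\subseteq K(s,0,1)\subsetneq H_i.$$
But $\mathbf M$ also converges to $i$ on the text for $\mathrm{Pref}(s)$ that continues $\sigma$ by repeating the word $s$. This contradicts reliability. □

All branches belong to $\mathrm{Dom}(\mathcal L)$ by Claim 8. Claims 9 and 10 therefore give the two parts of the theorem. ■
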